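# Outlier-Robust Sparse Estimation without Eigenvalues: A Tight $k^{1/4}$ Barrier That More Data Cannot Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Diakonikolas, Ge, Gupta, Kane and Soltanolkotabi estimate a $k$-sparse mean from $\epsilon$-corrupted samples by choosing weights that minimize a sparse Frobenius norm of the covariance. This avoids semidefinite programming and gives error $\tilde O(\epsilon)$ on Gaussian data. We determine how far the approach can go on isotropic subgaussian data, where the same guarantee was claimed. The worst-case error of their algorithm is $\Theta(\epsilon k^{1/4})$, and no entrywise norm does better.

Our main result extends this barrier to programs that average *arbitrary* features of the samples and impose polynomially many semidefinite constraints of order $b$. Such a program cannot tell, with inverse-polynomial margin, a zero mean from a mean of norm $\tilde\Omega(\epsilon(k/b)^{1/4})$, however many samples it receives. The bound is unconditional. Up to logarithmic factors, it is attained by the constraint of Cheng et al. for $b=2$, and it is attained for every $b$ in the dense case. We prove corresponding results for robust sparse PCA.

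## 1 Introduction

Since the first efficient estimators in high-dimensional robust statistics [DKK+16, LRV16], a central technique has been to reweight the samples until their moments look like those of clean data. The cost of the technique depends on how this is checked. The usual check is an eigenvalue computation or, for sparse problems, a semidefinite program (SDP) [BDLS17]. This paper studies the accuracy that is lost by using a simpler one.

**Definition 1.1 (Strong Contamination Model).** A set of $n$ points is an *$\epsilon$-corrupted sample* from $D$ if it arises from $n$ independent draws from $D$ after an adversary, who sees all the draws, changes at most $\epsilon n$ of them.

Write $\mathcal D(\mu,\Sigma)$ for the subgaussian distributions on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. To be concrete, we require $\mathbb E\exp(\langle v,X-\mu\rangle^2/100)\le2$ for all unit vectors $v$. The admissible weights are
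$$\Delta_{n,\epsilon}=\Big\{w\in\mathbb R^n:\ \textstyle\sum_iw_i=1,\ \ 0\le w_i\le\frac1{(1-\epsilon)n}\Big\}.$$
Let $\mu_w$, $M_w$ and $\Sigma_w$ be the weighted mean, second moment and covariance. Cheng et al. [CDG+22] proposed to solve
$$\min_{w\in\Delta_{n,\epsilon}}\ \|\Sigma_w-I\|_{F,k,k}\tag{1}$$
and to output the $k$ largest entries of $\mu_w$. Here $\|A\|_{F,k,k}$ is the largest Euclidean norm obtained by selecting $k$ rows of $A$ and $k$ entries from each. They proved that, under a stability condition on the clean samples, every stationary point of (1) is accurate. They concluded that the error is $O(\epsilon\sqrt{\log(1/\epsilon)})$ on all of $\mathcal D(\mu,I)$.

Pensia [Pen24, footnote 11] observed that their proof of stability uses the Hanson–Wright inequality, which holds for Gaussians but fails for general subgaussian distributions. Iakovidis and Pensia [IP26] later obtained error $\tilde O(\epsilon)$ on $\mathcal D(\mu,I)$ by returning to semidefinite certificates. Two questions remain. Does (1) actually fail? If it does, can a better norm, or better statistics than the covariance, repair it without large semidefinite constraints?

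### 1.1 Our Results and Contributions

Throughout, $C$ and $c$ are large and small absolute constants, $\epsilon<c$, and $2\le k\le d$. We write $\|x\|_{2,k}$ for the Euclidean norm of the $k$ largest entries of $x$. The error of the output of (1) is $O(\|\mu_w-\mu\|_{2,k})$, and it equals $\|\mu_w\|_{2,k}$ when $\mu=0$.

We first find the error of (1). Call a norm on symmetric matrices *entrywise* if it depends only on the absolute values of the entries and is invariant under simultaneous permutations of rows and columns. The sparse Frobenius norms of [DKK+19, CDG+22, Pen24] are entrywise.

**Theorem 1.2 (Entrywise Norms).** Let $k\ge C\log^2(1/\epsilon)$ and $n\ge Ck^2\log d/\epsilon^2$. Each of the following holds with probability at least $0.9$.

- (a) For any $D\in\mathcal D(\mu,I)$ with $\mu$ $k$-sparse, and any adversary, every stationary point of (1) has $\|\mu_w-\mu\|_{2,k}\le C\epsilon k^{1/4}$.
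- (b) For a certain mixture of two Gaussians in $\mathcal D(0,I)$ and a certain adversary, every $c\sqrt{\epsilon nk}$-stationary point of (1) has $\|\mu_w\|_{2,k}\ge c\epsilon k^{1/4}$.
- (c) Fix any entrywise norm and let $n$ be sufficiently large. On the instance of (b), every global minimizer of $\|\Sigma_w-I\|$ has $\|\mu_w\|_{2,k}\ge c\epsilon k^{1/4}$.

The robust sparse PCA algorithm of [CDG+22] is affected more severely. It minimizes $\|M_w-I\|_{F,2k^2}$, the Euclidean norm of the $2k^2$ largest entries. It then keeps the $k^2$ largest entries of $M_w-I$, symmetrizes, and returns the top eigenvector. An $O(1/k)$ fraction of outliers defeats it.

**Theorem 1.3 (Robust Sparse PCA).** Let $C\epsilon\log(1/\epsilon)\le\rho\le\min(1,c\epsilon k)$, $d\ge k^2+2$ and $n\ge Ck^2\log d/\epsilon^2$. There are a distribution in $\mathcal D(0,I+\rho e_1e_1^\top)$ and an adversary for which, with probability at least $0.9$, this algorithm returns a unit vector $u$ with $|\langle u,e_1\rangle|\le0.05$.

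One could try to escape these examples with a norm that uses signs, with higher moments, or with truncated or non-polynomial statistics. The next definition allows all of these.

**Definition 1.4 (Conic Objectives).** Let $\mathcal S$ be the space of block-diagonal symmetric matrices with $N$ blocks, each of order at most $b$. An *$(N,b)$-conic objective* is
$$f(w)=g\Big(\sum_iw_i\,\phi(X_i)\Big),\qquad g(Z)=\inf_{Y\in W}\lambda_{\max}(Z+Y).$$
Here $W\subseteq\mathcal S$ is any subspace and $\phi:\mathbb R^d\to\mathcal S$ is any map, scaled so that $\|\phi(x)\|_2\le1$ on $\{\pm1\}^d$. The objective *detects* a family of alternatives *with margin $\tau$* if:

- for each $D\in\mathcal D(0,I)$, with probability at least $2/3$, every $\epsilon$-corruption of the sample has $\min_wf(w)\le0$;
- for each alternative $D$, with probability at least $2/3$, every $\epsilon$-corruption of the sample has $\min_wf(w)\ge\tau$.

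*Means of size $\delta$* are the alternatives in $\mathcal D(\mu,I)$ with $\mu$ $k$-sparse and $\|\mu\|_2\ge\delta$. *Spikes of size $\rho$* are the alternatives in $\mathcal D(0,I+\rho vv^\top)$ with $v$ a $k$-sparse unit vector.

The subspace $W$ represents any number of auxiliary variables, and constant terms can be absorbed into $\phi$. Thus $b=1$ gives linear programs and $b=2$ gives second-order cone programs.

Problem (1) is non-convex only because the center is unknown. Once a candidate mean is fixed, a bound on the $(F,k,k)$-norm is a conic constraint with $b=2$ and $N=O(d^2)$. More generally, suppose an estimator has one objective for each candidate mean. If the true mean gets value at most $0$, and all candidates of value below $\tau$ are at distance less than $\delta$ from it, then the objective for the candidate $0$ detects means of size $\delta$.

**Theorem 1.5 (Main Lower Bound).** Let $b\le k$, $0<\tau\le1$, and
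$$R=\frac{c\,(k/b)^{1/4}}{\log^{7/4}\big(Nk/(\epsilon\tau)\big)}.$$
For every $n\ge C\log(2Nb)/\tau^2+C/\epsilon$, no $(N,b)$-conic objective minimized over $\Delta_{n,\epsilon}$ detects means of size $\epsilon R$ with margin $\tau$. None detects spikes of size $\min(1,\epsilon R^2)$ with margin $\tau$ either.

If the weights range over any larger set $\Delta_{n,\epsilon'}$ with $\epsilon'\le1/2$, the same statements hold with $\sqrt\epsilon R$ in place of $R$.

There is no upper limit on $n$ in the theorem, so the barrier is not caused by sampling noise. The objective is also not asked to certify anything about worst-case inputs. It only has to separate two statistical models. The barrier is specific to subgaussian data, since for Gaussian inliers the analysis of [CDG+22] gives error $\tilde O(\epsilon)$ with $b=2$.

The first bound of Theorem 1.5 is tight up to factors polylogarithmic in $d/\epsilon$.

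**Theorem 1.6 (Matching Upper Bounds).** Suppose that $b=2$, or that $d=k$ and $2\le b\le k$. Let $n\ge Ck^2\log d/\epsilon^2$ and $R'=C(k/b)^{1/4}\sqrt{\log(1/\epsilon)}$. Some $(O(d^2),b)$-conic objective detects means of size $\epsilon R'$, and spikes of any size in $[\epsilon R'^2,1]$, with margin $\mathrm{poly}(\epsilon/d)$. For $b=2$ it consists of bounds on $\|\mu_w\|_{2,k}$ and $\|M_w-I\|_{F,k,k}$.

So the norm of [CDG+22] is, up to logarithms, the best choice among all polynomial-size linear and second-order cone objectives.

Theorem 1.5 is a lower bound on formulations and not on running time. It does not cover features chosen after seeing the data, or additional variables attached to individual samples. We do not know whether the factor $\sqrt\epsilon$ for larger weight sets is necessary, or whether the dependence on $b$ is tight when $d\gg k$.

**Prior Work on Robust Sparse Estimation.** The first efficient algorithms used SDPs [BDLS17]. Sparse Frobenius norms were introduced for Gaussian data in [DKK+19], and [CDG+22] combined them with the landscape analysis of [CDGS20, ZJS22]. The counterexample to Hanson–Wright noted in [Pen24] is a mixture of two spherical Gaussians, and our instances for Theorems 1.2 and 1.3 build on that idea. To our knowledge, no lower bound on the error of the algorithms themselves was known. The lower bounds of [DKS17, BB20] for robust sparse mean estimation concern the need for about $k^2$ samples, and give no polynomial loss in accuracy beyond that sample size.

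**Prior Work on Extended Formulations.** We use the link between lifts and factorizations from [Yan91, GPT13]. The closest results are those of Fawzi [Faw21] and Song and Parrilo [SP21], who showed that small linear and small-block programs cannot approximate the positive semidefinite cone. Those results concern a fixed set of matrices, so they bear only on objectives that depend on second moments. Our Lemma 3.4 extends their degree-two hypercontractive estimates to all degrees. Such estimates come from communication complexity [KR11, GRT21]. Our separating functional is a form of pseudo-calibration [BHK+16], which was applied to linear programs in [BR19].

### 1.2 Overview of Our Approach

Deleting an $\epsilon$ fraction of a subgaussian distribution can change its covariance by a matrix with spectral norm $\epsilon$ and Frobenius norm $\epsilon\sqrt k$. Outliers at distance $a$ add a rank-one matrix of norm $\epsilon a^2$ and move the mean by $\epsilon a$. An entrywise norm regards the second change as the smaller one until $a\approx k^{1/4}$. In Theorem 1.2 the outliers are shifted copies of the deleted points, so the optimizer prefers to keep them.

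For arbitrary features we need to hide the outliers in all moments at once. Our null distributions are high-temperature Ising models with random interaction signs $\xi$. Our alternatives are product distributions on the cube with mean $tu$, for a random sign vector $u$. If the objective rejects the alternative $u$, duality gives a test function $\psi_u\le1$ that has negative mean on that alternative and nonnegative mean on every null. Let $\Psi(t)$ be the mean of $\psi_u$ under the product distribution with mean $tu$, averaged over $u$. The proof has three steps.

1. The means of the functions $\psi_u$ under the nulls form a matrix that factors through small blocks. Its Fourier coefficients in $(u,\xi)$ are therefore small.
2. A sum of these coefficients over the *matchings* of $[k]$ reproduces the even part of $\Psi$. Together with $\Psi\le1$, this bounds $|\Psi|$ on an interval of length about $(kb)^{-1/4}$.
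3. There are few features, so $\Psi$ is close to a low-degree polynomial. By Bernstein's inequality it cannot become noticeably negative within an $\epsilon$ fraction of that interval, up to a logarithmic factor.

**Roadmap.** Section 2 collects tools. Section 3 proves Theorem 1.5. Sections 4 and 5 give the examples for mean estimation and PCA. Appendix A contains the proofs omitted from Section 3, and Appendix B proves the upper bounds.

## 2 Preliminaries and Background

**Notation.** Let $L=\log(1/\epsilon)$, and assume that $\epsilon n$ is an integer. We write $A\bullet B=\operatorname{tr}(A^\top B)$, and $\|A\|_2$ is the spectral norm. For a sign vector $x$, let $x_S=\prod_{i\in S}x_i$. We set $(-1)!!=1$. A distribution has *variance proxy* $\lambda$ if $\mathbb Ee^{\langle y,X-\mathbb EX\rangle}\le e^{\lambda\|y\|_2^2/2}$ for all $y$.

We view a function $K$ on a product of two finite probability spaces as an operator between their $L^2$ spaces. Its nuclear norm is at most $(\operatorname{rank}K\cdot\mathbb EK^2)^{1/2}$.

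**Duality.** By the minimax theorem, the function $g$ of Definition 1.4 satisfies
$$g(Z)=\max_{F\in\mathcal F}F\bullet Z,\qquad\mathcal F=\{F\in\mathcal S:\ F\succeq0,\ \operatorname{tr}F=1,\ F\perp W\}.$$
We may assume $\mathcal F\neq\emptyset$, since otherwise $g\equiv-\infty$.

**Reweighted Sums.** For two weight vectors $w,w'$ and $\eta\in[0,1]$, direct expansion gives
$$\Sigma_{(1-\eta)w+\eta w'}=(1-\eta)\Sigma_w+\eta\Sigma_{w'}+\eta(1-\eta)(\mu_w-\mu_{w'})(\mu_w-\mu_{w'})^\top.\tag{2}$$
The next fact is standard (see [DK23]). It follows from tail bounds for the full sum and for each subset of $2\epsilon n$ terms.

**Fact 2.1.** Let $Y_1,\dots,Y_n$ be i.i.d. and centered. With probability $1-Ce^{-c\epsilon^2n}$, the quantity $\max_{w\in\Delta_{n,2\epsilon}}|\sum_iw_iY_i|$ is at most $C\epsilon L$ times the subexponential norm of $Y_1$, and at most $C\epsilon\sqrt L$ times its subgaussian norm.

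Let $X$ be a centered $O(1)$-subgaussian vector and $n\ge Ck^2\log d/\epsilon^2$. By a net argument, Fact 2.1 applies simultaneously to all linear forms in $X$ with $2k^2$-sparse unit coefficient vectors, and to all centered products of two such forms. For this $n$, if the coordinates of a random vector are $O(1)$-subgaussian, then every entry of its sample mean, second moment and covariance is within $\epsilon/(2k)$ of the population value. These events have probability at least $0.99$.

**First-Order Stationary Points.** A point $w$ is *$\gamma$-stationary* if some subgradient at $w$ has inner product at least $-\gamma$ with every feasible unit direction. The objective (1) is a maximum of smooth functions. Hence a feasible unit direction with one-sided derivative below $-\gamma$ rules out $\gamma$-stationarity.

**Level Inequalities.** Let $y_1,y_2,\dots$ be finitely many independent signs with arbitrary means. For a function $F$ of these signs, define
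$$\|F\|_{(l)}^2=\sum_{|S|=l}\Big(\mathbb E\Big[F\prod_{i\in S}(y_i-\mathbb Ey_i)\Big]\Big)^2 .$$

**Lemma 2.2.** If $s\ge1$, $\mathbb E|F|\le\lambda$ and $|F|\le e^s\lambda$, then $\|F\|_{(l)}\le e\lambda(4s)^{l/2}$.

*Proof.* Let $q=\sum_{|S|=l}c_S\prod_{i\in S}(y_i-\mathbb Ey_i)$ with $\sum c_S^2=1$. By Jensen's inequality, replacing each $\mathbb Ey_i$ by an independent copy $y_i'$ does not decrease the $L^{s+1}$ norm. The differences $y_i-y_i'$ are symmetric and bounded by $2$. Conditioning on their absolute values and applying Bonami's inequality [O'D14] gives $\|q\|_{L^{s+1}}\le2^ls^{l/2}$. Also $\|F\|_{L^{1+1/s}}\le e\lambda$. Now apply Hölder's inequality to $\mathbb E[Fq]$ and maximize over $c$. ∎

## 3 Lower Bound for Conic Objectives

In this section we prove Theorem 1.5. Suppose that some objective, minimized over $\Delta_{n,\epsilon'}$, contradicts it. We treat the two parts of the theorem together.

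- *Case I* ($\epsilon'=\epsilon$): set $\alpha=1/4$ and $\theta=\epsilon/8$.
- *Case II* (any $\epsilon'\le1/2$): set $\alpha=\epsilon/32$ and $\theta=1$.

Unless stated otherwise, $x\in\Omega=\{\pm1\}^d$, $u\in\{\pm1\}^k$ and $\xi\in\{\pm1\}^{\binom{[k]}2}$ are independent and uniform. We also view $\xi$ as a symmetric matrix with zero diagonal. Fix an absolute constant $C_0\ge1$ with $\Pr[\|\xi\|_2>C_0\sqrt k]\le1/50$. Let $s$ be the least integer with $e^{s/2}\ge400Nb^2/(\epsilon\tau)$, and put
$$\sigma=\tanh\frac{\alpha}{C_0\sqrt k},\qquad\kappa_0=\frac{10^{-3}}{b^{1/2}s^{3/2}},\qquad r=\sqrt{\kappa_0\sigma},\qquad t_*=\frac r{1000s}.$$
Then $t_*\sqrt k\ge c\sqrt\alpha\,(k/b)^{1/4}s^{-7/4}$. So we may assume that the objective detects one of the following:

- means of size $t_0\sqrt k$, where $t_0\le\epsilon t_*$;
- spikes of size $t_0^2k\le1$, where $t_0\le\sqrt\epsilon\,t_*$.

Lemmas 3.1–3.4 below are proved in Appendix A.

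**The null distributions.** Define
$$p_\xi(x)=\prod_{i<j\le k}(1+\sigma\xi_{ij}x_ix_j),\qquad z(\xi)=\mathbb E_xp_\xi(x),\qquad\Xi=\{\xi:\|\xi\|_2\le C_0\sqrt k,\ z(\xi)\le10\}.$$
Let $P_\xi$ be the distribution on $\Omega$ with density $1-\theta+\theta p_\xi/z(\xi)$ relative to the uniform distribution. Let $z_\Xi=\mathbb E[z\mathbf 1_\Xi]$.

**Lemma 3.1.** We have $z_\Xi\ge1/2$. For $\xi\in\Xi$, the distribution $P_\xi$ has mean zero and variance proxy $2$, and $\|\operatorname{Cov}(P_\xi)-I\|_2\le\epsilon/8$.

The objective must accept some reweighting of each of these distributions.

**Lemma 3.2.** For every $\xi\in\Xi$ there is $h_\xi:\Omega\to[0,\frac1{1-\epsilon'}]$ with $\mathbb E_{P_\xi}h_\xi=1$ and $g(\mathbb E_{P_\xi}[h_\xi\phi])\le\tau/4$. In Case I we can take $h_\xi\equiv1$.

Make this choice in Case I, and set $h_\xi=0$ for $\xi\notin\Xi$. Define
$$h(\xi,x)=h_\xi(x)/z_\Xi\in[0,4],\qquad\bar h(x)=\mathbb E_\xi[h(\xi,x)p_\xi(x)].$$
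For any $y\in\{\pm1\}^k$, the map $\xi_{ij}\mapsto y_iy_j\xi_{ij}$ preserves the law of $\xi$, the function $z$ and the set $\Xi$. Hence $\mathbb E_\xi[\mathbf 1_\Xi p_\xi(x)]=z_\Xi$ for every $x$. It follows that
$$0\le\bar h\le\tfrac1{1-\epsilon'},\qquad\mathbb E\bar h=1,\tag{3}$$
and that $\bar h\equiv1$ in Case I. Flipping a single vertex shows that
$$\mathbb E[z\mathbf 1_\Xi\,\xi_M]=0\quad\text{for every nonempty matching $M$ on $[k]$.}\tag{4}$$

**The alternatives.** Let $\pi_t(u,x)=\prod_{i\le k}(1+tu_ix_i)$. Let $Q_u$ have density $\pi_{t_0}(u,\cdot)$ in the case of means, and $\frac12(\pi_{t_0}+\pi_{-t_0})(u,\cdot)$ in the case of spikes. Put $\eta=\epsilon/4$.

**Lemma 3.3.** If $Q$ and $T$ are distributions on $\Omega$ with $(1-\epsilon')Q\le Q_u+\eta T$, then $g(\mathbb E_Q\phi)\ge3\tau/4$.

**A functional on matchings.** Let $V(M)$ be the vertex set of a matching $M$. A set of $2j$ vertices has $(2j-1)!!$ perfect matchings. For a function $K(u,\xi)$, define
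$$\mathcal L_\kappa(K)=\sum_{j\ge1}\frac{\kappa^j}{(2j-1)!!}\sum_{|M|=j}\mathbb E\big[K(u,\xi)\,u_{V(M)}\,\xi_M\big].$$
This functional is small on kernels that factor through small blocks.

**Lemma 3.4.** Let $K(u,\xi)=F(u)\bullet G(\xi)$, where $F(u),G(\xi)\in\mathcal S$ are positive semidefinite. For $0\le\kappa\le\kappa_0$,
$$|\mathcal L_\kappa(K)|\le\mathbb EK+2Nb^{3/2}e^{-s/2}\max K.$$

The same functional turns expectations under the nulls into expectations under product distributions. This remains true although the reweighting $h$ may depend on $\xi$ in an arbitrary way.

**Lemma 3.5.** Let $\psi_u:\Omega\to[-6/\tau,1]$ be any family of functions. Define
$$K_1(u,\xi)=\mathbb E_x[h\,p_\xi\,\psi_u],\qquad\Psi(t)=\mathbb E_{u,x}[\pi_t\,\bar h\,\psi_u],\qquad\Gamma=\max_{|t|\le r}\,(1-\Psi(t)).$$
Let $\Psi_{\rm ev}(t)=\frac12(\Psi(t)+\Psi(-t))$. Then for $|t|\le r$,
$$\big|\Psi(0)+\mathcal L_{t^2/\sigma}(K_1)-\Psi_{\rm ev}(t)\big|\le(\Gamma+3)/4 .$$

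*Proof.* Let $\kappa=t^2/\sigma\le\kappa_0$. For fixed $x$, the function $\xi\mapsto p_\xi(x)$ is the density of independent signs $\xi_e$ with means $\sigma x_e$. Put
$$\tilde h_x(M)=\mathbb E_\xi\Big[p_\xi(x)\,h(\xi,x)\prod_{e\in M}(\xi_e-\sigma x_e)\Big],$$
so that $\tilde h_x(\emptyset)=\bar h(x)$.

Note that $\Psi(0)=\mathbb EK_1$ is the term that the empty matching would contribute to $\mathcal L_\kappa(K_1)$. In every matching, expand $\xi_e=(\xi_e-\sigma x_e)+\sigma x_e$. Let $M$ denote the edges that take the first summand, and $S$ the vertex set of the other edges. Then $\Psi(0)+\mathcal L_\kappa(K_1)$ equals
$$\sum_{i\ge0}\kappa^i\sum_{|M|=i}\mathbb E_{u,x}\Bigg[\psi_u(x)\,\tilde h_x(M)\,u_{V(M)}\sum_{l\ge0}\frac{(2l-1)!!\ t^{2l}}{(2l+2i-1)!!}\sum_{\substack{S\subseteq[k]\setminus V(M)\\|S|=2l}}u_Sx_S\Bigg].\tag{5}$$

Let $Y_i$ be a uniform sign times a product of $i$ independent variables on $[0,1]$, the $q$-th having density $(2q-1)y^{2q-2}$. Its odd moments vanish, and
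$$\mathbb EY_i^{2l}=\prod_{q=1}^i\frac{2q-1}{2l+2q-1}=\frac{(2i-1)!!\,(2l-1)!!}{(2l+2i-1)!!}.$$
So the sum over $l$ in (5) is
$$\frac1{(2i-1)!!}\ \mathbb E_{Y_i}\prod_{a\in[k]\setminus V(M)}(1+tY_iu_ax_a).$$
In particular, the term $i=0$ of (5) is $\Psi_{\rm ev}(t)$.

Now let $i\ge1$, and fix $x$ and $t'=tY_i\in[-r,r]$. The identity $(1+t'u_ax_a)(u_a-t'x_a)=(1-t'^2)u_a$ gives
$$u_{V(M)}\prod_{a\notin V(M)}(1+t'u_ax_a)=(1-t'^2)^{-2i}\ \pi_{t'}(u,x)\prod_{a\in V(M)}(u_a-t'x_a).$$
The prefactor is at most $2^i$. Under the density $\pi_{t'}(\cdot,x)$, the signs $u_a$ are independent with means $t'x_a$. Apply Cauchy–Schwarz over $M$. Then apply Lemma 2.2 at level $2i$ to $u\mapsto\psi_u(x)$ and at level $i$ to $\xi\mapsto h(\xi,x)$, with parameters
$$\lambda_1(x)=1+\mathbb E_u[\pi_{t'}|\psi_u(x)|],\qquad\lambda_2(x)=\bar h(x)+4e^{-s}.$$
The $i$-th term of (5) is then at most $e^2(16\kappa s^{3/2})^i\max_{t'}\mathbb E_x[\lambda_1\lambda_2]$ in absolute value.

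Since $|\psi_u|\le2-\psi_u$, we have
$$\mathbb E_x[\lambda_1\lambda_2]\le1+(2-\Psi(t'))+4e^{-s}(1+6/\tau)\le\Gamma+3.$$
Finally, $16\kappa s^{3/2}\le0.016$ and $e^2\sum_{i\ge1}0.016^i\le1/4$. ∎

We can now prove the main theorem.

*Proof of Theorem 1.5.*

**Step 1: test functions.** Let $\zeta_u=\mathbb E_{Q_u}\bar h$. Its mean over $u$ is $1$. By Parseval's identity and $\mathbb E\bar h^2\le2$, its variance is at most $2t_0^2$ for means and $2t_0^4$ for spikes. Both bounds are at most $\eta^2/2$. So at least half of all $u$ satisfy $\zeta_u\ge1-\eta$. Call these *good*.

Fix a good $u$. By (3), for every distribution $T$ on $\Omega$, Lemma 3.3 applies to
$$Q=(1-\eta)\,\bar hQ_u/\zeta_u+\eta T.$$
By the minimax theorem, a single $F_u\in\mathcal F$ satisfies $F_u\bullet\mathbb E_Q\phi\ge3\tau/4$ for all $T$. Define
$$\psi_u(x)=F_u\bullet\big(\tfrac\tau2I-\phi(x)\big)\big/m_u,$$
where $m_u$ is the maximum of the numerator over $\Omega$. By Lemma 3.2, the numerator has mean at least $\tau/4$ under $h_\xi P_\xi$ for $\xi\in\Xi$. Hence $m_u\ge\tau/4$ and $-6/\tau\le\psi_u\le1$.

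We have $\mathbb E_Q\psi_u<0$ for every $T$. Taking $T$ to be a point mass where $\psi_u=1$ gives $\mathbb E_{Q_u}[\bar h\psi_u]\le-\eta$. For $u$ that are not good, set $F_u=0$, $m_u=1$ and $\psi_u=0$. In the notation of Lemma 3.5, averaging over $u$ gives
$$\Psi(t_0)\le-\epsilon/8\ \ \text{(means)},\qquad\Psi_{\rm ev}(t_0)\le-\epsilon/8\ \ \text{(spikes)}.\tag{6}$$
Also $\Psi\le1$ on $[-1,1]$, because $\psi_u\le1$ and $\mathbb E[\pi_t\bar h]=1$.

**Step 2: $\Psi$ is bounded on $[-r,r]$.** For $\xi\in\Xi$, Lemma 3.2 provides $Y_\xi\in W$ with
$$G_\xi=\tfrac\tau2I-\mathbb E_{P_\xi}[h_\xi\phi]-Y_\xi\succeq0.$$
Let $G_\xi=0$ for $\xi\notin\Xi$. Since $F_u\perp W$,
$$K(u,\xi):=\frac{z(\xi)}{z_\Xi}\,\mathbb E_{P_\xi}[h_\xi\psi_u]=\frac{F_u}{m_u}\bullet\frac{z(\xi)G_\xi}{z_\Xi}.$$
So Lemma 3.4 applies to $K$, and $0\le K\le20$.

In Case II we have $K=K_1$. In Case I we have $K=\theta K_1+(1-\theta)\frac{z\mathbf 1_\Xi}{z_\Xi}\mathbb E_x\psi_u$, and $\mathcal L_\kappa$ vanishes on the second term by (4). In both cases,
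$$\mathcal L_\kappa(K)=\theta\mathcal L_\kappa(K_1),\qquad a_0:=\Psi(0)=\mathbb EK\ge0.$$
Lemma 3.4 and the choice of $s$ give $\theta|\mathcal L_\kappa(K_1)|\le a_0+\theta$. By Lemma 3.5, for $|t|\le r$,
$$\Psi_{\rm ev}(t)\ge-a_0/\theta-1-(\Gamma+3)/4 .$$
Since $\Psi(-t)\le1$, we have $1-\Psi(t)\le2-2\Psi_{\rm ev}(t)$. Therefore $\Gamma\le4+2a_0/\theta+(\Gamma+3)/2$. Using $\theta\ge\epsilon/8$, we obtain
$$\Gamma\le11+32a_0/\epsilon.\tag{7}$$

**Step 3: $\Psi$ varies slowly.** Expand
$$\Psi(t)=\sum_{S\subseteq[k]}t^{|S|}\,\mathbb E[u_Sx_S\,\bar h(x)\psi_u(x)].$$
The kernel $\bar h(x)\psi_u(x)$ has rank at most $Nb^2$ and entries bounded by $12/\tau$. So its nuclear norm is at most $e^{s/2}$. The systems $(u_S)$ and $(x_S)$ are orthonormal, so the coefficients of $\Psi$ have absolute sum at most $e^{s/2}$.

Let $q$ be the truncation of $\Psi$ to degree $s$. As $r\le1/e$, on $[-r,r]$ we have $|\Psi-q|\le e^{-s/2}\le\epsilon/400$, and hence $|q|\le\Gamma+2$.

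Bernstein's inequality states that a polynomial of degree at most $s$ satisfies $|q'(t)|\le s\max_{[-r,r]}|q|/\sqrt{r^2-t^2}$. Applying it twice gives
$$|q'|\le\frac{2s(\Gamma+2)}r\ \text{ on }\Big[-\frac r2,\frac r2\Big],\qquad|q''|\le\frac{8s^2(\Gamma+2)}{r^2}\ \text{ on }\Big[-\frac r4,\frac r4\Big].$$
For means we use the first bound with $t_0\le\epsilon t_*$. For spikes we use the second with $t_0^2\le\epsilon t_*^2$, as the linear term cancels. In either case, by (7), the left side of (6) is at least
$$a_0-\frac{\epsilon(\Gamma+2)}{500}-\frac\epsilon{400}\ \ge\ a_0-\frac{13\epsilon+32a_0}{500}-\frac\epsilon{400}\ >\ -\frac\epsilon8 .$$
This contradicts (6). ∎

## 4 Robust Sparse Mean Estimation with Entrywise Norms

In this section we prove parts (b) and (c) of Theorem 1.2. Part (a) is proved in Appendix B.

Let $m$ be the largest power of two with $m\le k$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $m$. It is symmetric and orthogonal, has trace zero, and has entries $\pm m^{-1/2}$. Then $\Pi=(I_m+H)/2$ is a projection. Let $v=m^{-1/2}(1,\dots,1)\in\mathbb R^m$. Pad all of these with zeros to dimension $d$.

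Set $p=\epsilon/2$ and $a=m^{1/4}/10$. Generate
$$\chi_i\sim\mathrm{Bernoulli}(p),\qquad Z_i\sim\mathcal N\Big(0,\ I+\frac{p-\chi_i}{1-p}\Pi\Big),\qquad X_i=Z_i+a\chi_iv.\tag{8}$$
The clean samples $Z_i$ have a law in $\mathcal D(0,I)$. With high probability $\sum_i\chi_i\le\epsilon n$, so $(X_i)$ is an $\epsilon$-corruption of $(Z_i)$.

Call $w\in\Delta_{n,\epsilon}$ *accurate* if $\|\mu_w\|_{2,k}\le pa/4$. Accurate weights must discard half of the outliers, and this unbalances the covariance.

**Lemma 4.1.** With probability at least $0.95$, for every entrywise norm and every accurate $w$,
$$\|\Sigma_w-I\|\ge10pa^2\,\|vv^\top\|.$$

*Proof.* Let $\beta=\sum_iw_i\chi_i$. We have $\langle v,\mu_w\rangle=a\beta+\sum_iw_i\langle v,Z_i\rangle$. By Fact 2.1, $a\beta\le pa/4+C\epsilon\sqrt L$. The assumption on $k$ then gives $\beta\le p/2$.

Let $Y$ be either $I_m$ or $H$ with its diagonal removed. In both cases $\|Y\|_2\le2$, $\|Y\|_F\le\sqrt m$ and $Y\bullet\Pi\ge m/4$. Moreover,
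$$\mathbb E[X_i^\top YX_i\mid\chi_i]=\operatorname{tr}Y+\frac{p-\chi_i}{1-p}\,Y\bullet\Pi+a^2\chi_i\,v^\top Yv.$$
Given $\chi_i$, the vector $X_i$ is Gaussian. So the deviation of $X_i^\top YX_i$ from this conditional mean has subexponential norm $O(\sqrt m)$. By Fact 2.1 and the assumption on $k$,
$$Y\bullet(\Sigma_w-I)\ge\frac{pm}8-2a^2\beta-C\epsilon L\sqrt m-2\|\mu_w\|_{2,k}^2\ge\frac{pm}{10}.$$
Consider the leading $m\times m$ block of $\Sigma_w-I$. The two choices of $Y$ show that its diagonal entries, and also its off-diagonal entries, have average absolute value at least $p/(10\sqrt m)$.

By convexity, an entrywise norm is monotone in the absolute values of the entries. So the norm does not increase if we restrict to this block, take absolute values, and average over permutations of $[m]$. The resulting matrix dominates $\frac{p\sqrt m}{10}vv^\top=10pa^2vv^\top$ entrywise. ∎

*Proof of Theorem 1.2(b) and (c).* Let $w^0$ be the uniform weight vector. The $X_i$ have mean $pav$ and covariance $I+p(1-p)a^2vv^\top$. So for large $n$, with high probability,
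$$\|\Sigma_{w^0}-I\|\le2pa^2\|vv^\top\|.\tag{9}$$
By Lemma 4.1, no accurate $w$ is a global minimizer. Since $pa/4\ge c\epsilon k^{1/4}$, this proves (c).

For (b), let $f$ be the objective (1), and note that $\|yy^\top\|_{F,k,k}=\|y\|_{2,k}^2$. The entrywise estimates of Section 2 give (9) for all $n\ge Ck^2\log d/\epsilon^2$. They also give $\|\mu_{w^0}\|_{2,k}\le pa+\epsilon$. Hence an accurate $w$ has $\|\mu_w-\mu_{w^0}\|_{2,k}^2\le(2pa)^2\le pa^2$. By (2) and Lemma 4.1, for $\eta\in[0,1]$,
$$f((1-\eta)w+\eta w^0)\le(1-\eta)f(w)+3\eta pa^2\le f(w)-7\eta pa^2.$$
Finally, $\|w-w^0\|_2^2=\|w\|_2^2-1/n\le2\epsilon/n$. The derivative in the unit direction toward $w^0$ is therefore at most $-7pa^2\sqrt{n/(2\epsilon)}<-c\sqrt{\epsilon nk}$. So no accurate $w$ is $c\sqrt{\epsilon nk}$-stationary. ∎

## 5 Robust Sparse PCA

The example for PCA is similar. Now the outliers carry a false spike, and the optimizer keeps them because they balance $k^2$ diagonal entries.

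*Proof of Theorem 1.3.* Let $\Sigma=I+\rho e_1e_1^\top$, and let $\Pi$ project onto coordinates $3,\dots,k^2+2$. Use (8) with $\Sigma$ in place of $I$, with $v=e_2$, and with $pa^2=100\rho$. Put $\beta=\sum_iw_i\chi_i$ and $y_w=\sum_iw_i\chi_iZ_i$. Then
$$A:=M_w-I=\Big(\sum_iw_iZ_iZ_i^\top-I\Big)+a^2\beta\,e_2e_2^\top+a\,(e_2y_w^\top+y_we_2^\top).$$
The vector $\chi_iZ_i$ is centered and subgaussian. By Fact 2.1 and the lower bound on $\rho$, we have $a\|y_w\|_{2,2k^2}=O(\sqrt{\rho\epsilon L})\le\rho/10$ for all $w$.

The uniform weights have $\beta\le2p$, so their objective value is at most $203\rho$. If instead $\beta\le p/2$, then Fact 2.1 and $\rho\le c\epsilon k$ give
$$\|A\|_{F,2k^2}\ge\Pi\bullet A/k\ge pk/2-O(\epsilon L)>203\rho.$$
So every minimizer has $\beta>p/2$, and hence $A_{22}\ge49\rho$. Fewer than $18$ entries can be this large in absolute value. The assumptions force $k$ to be large, so the algorithm keeps the entry $(2,2)$.

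Let $\bar A$ be the truncated matrix averaged with its transpose. Its top eigenvalue $\lambda$ is at least $49\rho$. By Fact 2.1,
$$\|\bar Ae_1\|_2\le\|Ae_1\|_{2,2k^2}\le\rho+O(\epsilon L)+\rho/10\le2\rho.$$
Therefore its top eigenvector satisfies $|\langle u,e_1\rangle|=|u^\top\bar Ae_1|/\lambda\le2/49$. ∎

## A Omitted Proofs in Section 3

### A.1 The Null Distributions

*Proof of Lemma 3.1.* We have $\mathbb Ez=1$. With $x'$ an independent copy of $x$,
$$\mathbb Ez^2=\mathbb E\prod_{i<j\le k}(1+\sigma^2x_ix_jx_i'x_j')\le\mathbb E\exp\Big(\frac{\sigma^2}2\Big(\sum_{i\le k}x_ix_i'\Big)^2\Big)\le(1-k\sigma^2)^{-1/2}\le2.$$
Hence $z_\Xi\ge1-2/10-\sqrt{2/50}\ge1/2$.

Let $\xi\in\Xi$. On the cube, $p_\xi(x)\propto\exp(x^\top Jx/2)$, where $J=\frac\alpha{C_0\sqrt k}\xi+\alpha I$ satisfies $0\preceq J\preceq2\alpha I$. We use the Gaussian decomposition of [BB19]. For an external field $y\in\mathbb R^d$, consider the joint law of $(x,\omega)\in\Omega\times\mathbb R^d$ with density proportional to
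$$\exp\big(-\|\omega\|_2^2/2+\langle J^{1/2}\omega+y,x\rangle\big).$$
Its $x$-marginal is proportional to $p_\xi(x)e^{\langle y,x\rangle}$. Given $\omega$, the coordinates of $x$ are independent with mean vector $\tanh(J^{1/2}\omega+y)$, which is a $\sqrt{2\alpha}$-Lipschitz function of $\omega$.

The $\omega$-marginal is $(1-2\alpha)$-strongly log-concave, because $(\log\cosh)''\le1$. By the Poincaré inequality for such measures, the covariance $V$ of the conditional mean satisfies
$$0\preceq V\preceq\tfrac{2\alpha}{1-2\alpha}I\preceq4\alpha I.$$
The covariance of $x$ is $V$ plus a diagonal matrix with entries in $[0,1]$. It is thus at most $2I$ for every $y$. This covariance is the Hessian of the log-moment generating function, so $p_\xi/z$ has variance proxy $2$.

At $y=0$ the mean is zero by symmetry. The diagonal of the covariance is then $1$, so $\operatorname{Cov}(x)-I=V-\operatorname{diag}(V)$, which has norm at most $4\alpha$. Mixing with the uniform distribution preserves the mean and the variance proxy, and reduces this deviation to $4\alpha\theta=\epsilon/8$. ∎

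### A.2 From Samples to Distributions

We begin with two observations.

**Completion.** Let $P$ have mean $\mu$. Suppose it is a mixture of distributions that have variance proxy $2$ and means within distance $1$ of $\mu$. Suppose also that $I\preceq\Sigma\preceq2I$ and $\|\operatorname{Cov}(P)-\Sigma\|_2\le\epsilon/8$. The matrix $\Sigma'=\Sigma+(2/\epsilon-1)(\Sigma-\operatorname{Cov}(P))$ then lies between $0$ and $3I$, and
$$(1-\epsilon/2)P+(\epsilon/2)\,\mathcal N(\mu,\Sigma')\in\mathcal D(\mu,\Sigma).\tag{10}$$
Indeed, the first two moments are correct, and every component satisfies $\mathbb E\exp(\langle v,X-\mu\rangle^2/100)\le e^{1/50}(1-6/50)^{-1/2}\le2$.

This applies to $P_\xi$ by Lemma 3.1. It also applies to $Q_u$, with $u$ padded by zeros:

- For means, $Q_u$ has mean $t_0u$ and covariance within $t_0^2\le\epsilon/8$ of $I$.
- For spikes, $Q_u$ has mean $0$ and covariance within $t_0^2$ of $I+t_0^2uu^\top$.

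**Transfer.** For a distribution $P$ on $\Omega$, let $\operatorname{val}(P)$ be the minimum of $g(\mathbb E_Q\phi)$ over distributions $Q\le P/(1-\epsilon')$. For an empirical distribution this is $\min_wf(w)$. By the minimax theorem and linear programming duality,
$$\operatorname{val}(P)=\max_{F\in\mathcal F,\ |y|\le1}\Big(y-\tfrac1{1-\epsilon'}\,\mathbb E_P\,(y-F\bullet\phi)_+\Big).$$
Let $\hat P$ be the empirical distribution of $n$ draws from $P$. Symmetrization, contraction and the matrix Khintchine inequality give
$$\mathbb E|\operatorname{val}(\hat P)-\operatorname{val}(P)|=O\big(\sqrt{\log(2Nb)/n}\big).$$
So the two values are within $\tau/4$ with probability at least $0.9$.

Suppose that $P$ is within total variation distance $3\epsilon/4$ of $D$. Under an optimal coupling, a sample from $P$ is an $\epsilon$-corruption of a sample from $D$ with probability at least $0.9$, since $n\ge C/\epsilon$. These two events and the event in Definition 1.4 occur together with positive probability. Hence
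$$\operatorname{val}(P)\le\tau/4\ \text{ if }D\in\mathcal D(0,I),\qquad\operatorname{val}(P)\ge3\tau/4\ \text{ if $D$ is an alternative.}\tag{11}$$

*Proof of Lemma 3.2.* By (10) and (11), $\operatorname{val}(P_\xi)\le\tau/4$. This is the first claim.

In Case I, let $F\in\mathcal F$ attain $g(\mathbb E_{P_\xi}\phi)$, and let $x_0\in\Omega$ maximize $F\bullet\phi$. Sample from the completion (10) of $P_\xi$. With probability at least $0.9$, at least $(1-\epsilon)n$ points come from the component $P_\xi$. The adversary keeps the first $(1-\epsilon)n$ of them and moves all other points to $x_0$.

Among $w\in\Delta_{n,\epsilon}$, the sum $\sum_iw_iF\bullet\phi(X_i)$ is now minimized by the uniform weights on the kept points. By Chebyshev's inequality, $\min_wf(w)\ge g(\mathbb E_{P_\xi}\phi)-\tau/4$ with probability at least $0.9$. But $\min_wf(w)\le0$ with probability at least $2/3$. Hence $g(\mathbb E_{P_\xi}\phi)\le\tau/4$. ∎

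*Proof of Lemma 3.3.* Some convex combination $P$ of $(1-\epsilon')Q$ and $Q_u+\eta T$ has total mass one. It satisfies $(1-\epsilon')Q\le P\le Q_u+\eta T$. So $P$ is within distance $\eta$ of $Q_u$, and within distance $3\epsilon/4$ of the alternative that completes $Q_u$. By (11), $g(\mathbb E_Q\phi)\ge\operatorname{val}(P)\ge3\tau/4$. ∎

### A.3 Kernels That Factor through Small Blocks

To obtain the correct dependence on $b$, we need a matrix version of the level-one inequality.

**Lemma A.1.** Let $G(\xi)\succeq0$ have order $b\le e^s$, with $\mathbb EG\preceq I$ and $\operatorname{tr}G\le e^s$. Then $\sum_e\|\mathbb E[\xi_eG]\|_F^2\le36sb$.

*Proof.* Let $C_e=\mathbb E[\xi_eG]$, $V=\sum_eC_e^2$ and $\nu=\operatorname{tr}V$. We may assume $\nu>0$. Put $a=\sqrt{\nu/b}$ and $B=aI+V/a$, so that $\operatorname{tr}B=2\sqrt{\nu b}$.

We have $\sum_eC_eB^{-1}C_e\preceq V/a\preceq B$. So the series $Z=\sum_e\xi_eB^{-1/2}C_eB^{-1/2}$ satisfies $\mathbb EZ^2\preceq I$. The tail bound for matrix Rademacher series [Tro12] then gives $\Pr[\lambda_{\max}(Z)\ge y]\le be^{-y^2/2}$. Therefore, with $y=2\sqrt s$,
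$$\nu=\mathbb E\Big[G\bullet\sum_e\xi_eC_e\Big]\le\mathbb E[\lambda_{\max}(Z)\,G\bullet B]\le\operatorname{tr}B\cdot\big(y+e^s\,\mathbb E(\lambda_{\max}(Z)-y)_+\big)\le3\sqrt s\,\operatorname{tr}B.$$
Thus $\nu\le6\sqrt{s\nu b}$, which is the claim. ∎

*Proof of Lemma 3.4.* Let $A(u)$ and $B(\xi)$ be scalar functions. By Cauchy–Schwarz, the $j$-th term of $\mathcal L_\kappa(AB)$ has absolute value at most
$$\kappa^j\,\|A\|_{(2j)}\,\|B\|_{(j)}.\tag{12}$$
In particular $|\mathcal L_\kappa(AB)|\le\|A\|_{L^2}\|B\|_{L^2}$. So $|\mathcal L_\kappa|$ is bounded by the nuclear norm.

Each block contributes a kernel with values in $[0,\max K]$, so it suffices to treat one block of order $b$. By continuity we may assume that $\mathbb EF$ and $\mathbb EG$ are invertible. The substitution $(F,G)\mapsto(TFT^\top,T^{-\top}GT^{-1})$ preserves $K$. So we may also assume that $\mathbb EF=I$ and $\mathbb EG=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_b)$. With $G'=\Lambda^{-1/2}G\Lambda^{-1/2}$, we have
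$$K=\sum_{i,l}\sqrt{\lambda_i\lambda_l}\,F_{il}G'_{il},\qquad\mathbb EK=\operatorname{tr}\Lambda.$$

Obtain $F^\circ$ and $G^\circ$ from $F$ and $G'$ by setting each to zero wherever its trace exceeds $e^s$. Let $K^\circ$ be the resulting kernel. Each truncation occurs with probability at most $be^{-s}$, and $K-K^\circ$ has rank at most $2b^2$. Hence
$$|\mathcal L_\kappa(K-K^\circ)|\le2b^{3/2}e^{-s/2}\max K.$$

Let $E$ be the matrix with entries $E_{il}=\mathcal L_\kappa(F^\circ_{il}G^\circ_{il})$. Then $|\mathcal L_\kappa(K^\circ)|\le\|E\|_F\operatorname{tr}\Lambda$, so it remains to show that $\|E\|_F\le1$.

By positive semidefiniteness, every entry of $F^\circ$ and $G^\circ$ has $L^1$ norm at most $1$ and absolute value at most $e^s$. We bound the factors in (12) by Lemma 2.2, except that for $G^\circ$ at level one we use Lemma A.1. This gives
$$\|E\|_F\le\kappa\cdot4es\cdot6\sqrt{sb}+e^2b\sum_{j\ge2}(8\kappa s^{3/2})^j\le1,$$
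where the last step uses $\kappa\le10^{-3}b^{-1/2}s^{-3/2}$. ∎

## B Matching Upper Bounds

*Proof of Theorem 1.2(a).* We use the following deterministic result [CDG+22, Theorem 3.1]. Let $\delta>\epsilon$, and suppose the clean samples satisfy $\|\mu_w-\mu\|_{2,k}\le\delta$ and $\|\Sigma_w-I\|_{F,k,k}\le\delta^2/\epsilon$ for all $w\in\Delta_{n,2\epsilon}$. Then on any $\epsilon$-corruption, every stationary point of (1) has $\|\mu_w-\mu\|_{2,k}=O(\delta)$.

We verify these conditions with $\delta=C\epsilon k^{1/4}$, taking $\mu=0$ without loss of generality. The first follows from Fact 2.1. For the second, it then suffices to bound $M_w-I$ at the vertices of $\Delta_{n,2\epsilon}$. If $w$ is uniform outside a set $J$ of $2\epsilon n$ indices, then
$$(1-2\epsilon)(M_w-I)=\Big(\frac1n\sum_{i\le n}X_iX_i^\top-I\Big)+2\epsilon I-\frac1n\sum_{i\in J}X_iX_i^\top.$$
The first two terms have $(F,k,k)$-norm at most $\epsilon$ and $2\epsilon\sqrt k$.

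For the third, let $Y$ have unit Frobenius norm and be supported on $k$ rows with $k$ entries each. Its rank is at most $k$. So the matrix absolute value $P$ of $(Y+Y^\top)/2$ has $\operatorname{tr}P\le\sqrt k$ and $\|P\|_2\le1$. As in [HKZ12], let $\omega$ be a standard Gaussian vector and $c$ a small constant. Then
$$\mathbb Ee^{cX^\top YX}\le\mathbb Ee^{cX^\top PX}=\mathbb Ee^{\sqrt{2c}\,\langle P^{1/2}\omega,X\rangle}\le\mathbb Ee^{O(c)\,\omega^\top P\omega}\le e^{\sqrt k}.$$
Apply a Chernoff bound, and then a union bound over the $e^{O(\epsilon nL)}$ sets $J$ and a net of $d^{O(k^2)}$ matrices $Y$. The third term has norm $O(\epsilon\sqrt k+\epsilon L+k^2\log d/n)=O(\epsilon\sqrt k)$. ∎

*Proof of Theorem 1.6.* Let $A=M_w-I$, $\lambda_1=C\epsilon\sqrt L$ and $\lambda_2=C\epsilon L$. We impose $\|\mu_w\|_{2,k}\le\lambda_1$ and one of the following constraints.

- If $b=2$, we require $\|A\|_{F,k,k}\le\sqrt k\,\lambda_2$. Upper bounds on squared entries are expressed by blocks of order two. The sum of the $k$ largest of some numbers $y_j$ equals $\min_t\,(kt+\sum_j(y_j-t)_+)$, so it can be bounded using linear inequalities. The constraint on $\mu_w$ is expressed in the same way.
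- If $d=k$ and $b>2$, we split the columns of $A$ into $O(k/b)$ groups of size at most $b-1$. We require each group to have spectral norm at most $\lambda_2$. For a group with rows $a_i$, this is expressed by $Y_i\succeq a_ia_i^\top$ and $\sum_iY_i\preceq\lambda_2^2I$. By Schur complements, these are blocks of order at most $b$.

Either constraint implies $v^\top Av\le\Lambda$ for all $k$-sparse unit vectors $v$, where $\Lambda=O(\sqrt{k/b}\,\lambda_2)$. For inliers from $\mathcal D(0,I)$, the uniform weights on $(1-\epsilon)n$ uncorrupted points satisfy the constraints, by Fact 2.1.

At $(\mu_w,A)=(0,0)$ the system is strictly feasible, with slack $\lambda_0=\mathrm{poly}(\epsilon/d)$. Suppose some $w$ satisfies the system up to an additive $\lambda_0I$. Averaging the two solutions shows that $(\mu_w/2,A/2)$ is feasible. Hence $\|\mu_w\|_{2,k}\le2\lambda_1$, and $v^\top M_wv\le1+2\Lambda$ for all $k$-sparse unit vectors $v$.

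Let $\beta\le\epsilon/(1-\epsilon)$ be the weight that $w$ puts on outliers. Let $\bar w\in\Delta_{n,2\epsilon}$ be its normalized restriction to the inliers.

If the inliers come from $\mathcal D(\mu,I)$, take $v=\mu/\|\mu\|_2$. By (2) and Fact 2.1,
$$(1-\beta)\langle v,\mu_w-\mu_{\bar w}\rangle^2\le\beta\big(v^\top\Sigma_wv-(1-\beta)v^\top\Sigma_{\bar w}v\big)=O(\epsilon\Lambda).$$
So $\|\mu\|_2=O(\lambda_1+\sqrt{\epsilon\Lambda})<\epsilon R'$.

If the inliers come from $\mathcal D(0,I+\rho vv^\top)$, then $1+2\Lambda\ge(1-\beta)(1+\rho-\lambda_2)$. So $\rho=O(\Lambda)<\epsilon R'^2$.

Thus on the stated alternatives, every $w$ violates the system by at least $\lambda_0$. Dividing the features by $\mathrm{poly}(d)$ meets the scaling in Definition 1.4 and leaves a margin of $\mathrm{poly}(\epsilon/d)$. ∎
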